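\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathrsfs}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\ol}{\overline}

\begin{document}

\title[Heavy-tailed L\'evy-driven GPS queues]
{A short proof of the large-buffer asymptotics for L\'evy-driven GPS queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
D\k{e}bicki, Liu, Mandjes and Sierpi\'nska-Tu\l acz determined, in four
scenarios, the exact workload asymptotics of a two-class Generalized Processor
Sharing (GPS) queue fed by independent L\'evy processes with regularly varying
right tails. We give a short, self-contained proof of all four results. It
combines one sample-path lemma, the law of large numbers and the classical
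asymptotics of a single queue, which we also prove. In the fourth scenario the
first queue is in overload and the second class has the smaller tail index.
There the original theorem requires the second input to be spectrally positive
with a non-integer index. Our proof needs neither condition.
\end{abstract}

\maketitle

\section{Introduction}

A server that operates under \emph{generalized processor sharing} (GPS) reserves
a fixed share of its capacity for each traffic class, and hands unused capacity
to the classes that have work waiting. The reservation is meant to shield each
class from the bursts of the others. With heavy-tailed traffic, its success can
be read from the workload tail of a class: this tail may be determined by the
class's own input (\emph{reduced-load equivalence}), or by the input of a heavier
competitor (\emph{induced burstiness}).

D\k{e}bicki, Liu, Mandjes and Sierpi\'nska-Tu\l acz \cite{DLMS} studied two
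classes fed by independent L\'evy processes with regularly varying right tails.
Their main result gives the exact workload asymptotics in four scenarios. For the
first three, their proof supplements the asymptotics of a single queue with a
finite-horizon tail estimate, a truncation of the time axis, a maximal bound for
an auxiliary queue, and a Borel--Cantelli argument. The fourth scenario is reduced
to a tandem queue, whose asymptotics are imported from \cite{LiM}. That step
requires the second input to be spectrally positive with a non-integer tail
index. In \cite[Remark 3.1]{DLMS} it is conjectured that spectral positivity can
be dropped.

We show that the asymptotics of a single queue and the law of large numbers are
enough for all four scenarios. The first three become one statement with one
proof. For the fourth, we inspect the \emph{total} workload at one
\emph{deterministic} time in the past. This variable is the workload of an
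ordinary queue, so its tail is known. It is also independent of all later input,
to which the law of large numbers applies. There is no need for a tandem queue,
or for locating a big jump. The argument uses neither spectral positivity nor a
non-integer index, and so it proves the conjecture.

Reduced-load equivalence and induced burstiness in GPS queues go back to Borst,
Boxma and Jelenkovi\'c \cite{BBJ}. Lelarge \cite{Lel} obtains both under
subexponential assumptions, by means of the single big event theorem and fluid
limits. The heuristics in Section \ref{s.main} come from these papers and from
\cite{DLMS}. In the first three scenarios we absorb the second class into a finite
independent random variable, which is a standard device in reduced-load
arguments; see \cite{AMN,BBJ}. Our main contribution is the proof for the fourth
scenario.

Section \ref{s.model} describes the model, and Section \ref{s.main} states the two
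theorems and relates them to \cite{DLMS}. Compound Poisson and stable inputs are
discussed in Section \ref{s.examples}. Section \ref{s.proofs} contains the proofs.

\section{Notation and model description}\label{s.model}

Two queues with unlimited buffers share a server of rate $c>0$. Class $i$ is
guaranteed the rate $\phi_ic$, where $\phi_1,\phi_2>0$ and $\phi_1+\phi_2=1$. Its
input during $(s,t]$ is $Z_i(s,t):=Z_i(t)-Z_i(s)$, where $Z_1$ and $Z_2$ are
independent L\'evy processes indexed by $\R$. The assumptions are those of
\cite{DLMS}:

\medskip
\noindent\textbf{A1}\quad For $i=1,2$ there are $\alpha_i>1$ and a slowly varying
function $L_i$ such that $\pr(Z_i(1)>u)\sim u^{-\alpha_i}L_i(u)$ as $u\to\infty$.

\smallskip
\noindent\textbf{A2}\quad The means $\mu_i:=\E Z_i(1)$ are finite, and
$\mu:=\mu_1+\mu_2<c$.
\medskip

Here $\sim$ means that the ratio of the two sides tends to $1$. We write
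$x^+:=\max\{x,0\}$ and $x^-:=\max\{-x,0\}$, and for a process $Y$ we put
$\ol Y(t):=\sup_{0\le s\le t}Y(s)$. Looking backwards from time $0$, the net
inputs are
\[
X_i(t):=Z_i(-t,0)-\phi_ict,\qquad X(t):=X_1(t)+X_2(t),\qquad t\ge0 .
\]
The drift of $X_i$ is $m_i$ and that of $X$ is $-d$, where
\[
m_i:=\mu_i-\phi_ic,\qquad d:=c-\mu=-m_1-m_2>0 .
\]

Let $Q_i(t)\ge0$ be the stationary workload of class $i$ at time $t$, and let
$Q(t):=Q_1(t)+Q_2(t)$. We abbreviate $Q_i:=Q_i(0)$ and $Q:=Q(0)$. As in
\cite{DLMS}, the stationary system is taken as given. We use only two of its
properties, which hold almost surely for all $t\ge0$.

The first is \emph{work conservation}. The total workload is that of a single
queue served at rate $c$ (cf.\ \cite[Section 5.2]{DLMS}), that is,
\begin{equation}\label{G1}
Q(-t)=\sup_{s\ge t}\{X(s)-X(t)\}.
\end{equation}
In particular, $Q(-t)$ has the law of $Q$ and is independent of
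$(X_1(s),X_2(s))_{0\le s\le t}$.

The second is the \emph{rate guarantee}:
\begin{equation}\label{G2}
Q_i\le\max\bigl\{\ol X_i(t),\ Q_i(-t)+X_i(t)\bigr\},\qquad i=1,2 .
\end{equation}
Indeed, in \cite{DLMS} the workloads are described by Reich's formula
\[
Q_i(-t)=\sup_{s\ge t}\{Z_i(-s,-t)-C_i(-s,-t)\},
\]
where $C_i$ measures the service available to class $i$ in an interval. It is
additive over adjacent intervals and satisfies $C_i(-s,0)\ge\phi_ics$. In the
supremum that gives $Q_i(0)$, the terms with $s\le t$ are therefore at most
$\ol X_i(t)$, and those with $s\ge t$ are at most $Q_i(-t)+X_i(t)$.

By symmetry it suffices to study $Q_1$.

\section{Main results}\label{s.main}

We group the scenarios according to the class that causes a large value of $Q_1$.
Each theorem is preceded by its heuristic explanation and is proved in Section
\ref{s.proofs}.

\subsection{First queue in underload, or first class heavier}

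Here a large workload is caused by the first class itself, while the second class
behaves typically. The second class then uses capacity at rate
$\min\{\mu_2,\phi_2c\}$. The first queue should thus resemble an isolated queue
that drains at the net rate
\[
r:=c-\min\{\mu_2,\phi_2c\}-\mu_1=\max\{\phi_1c-\mu_1,\ c-\mu\}>0 .
\]

\begin{Theorem}\label{th.A}
Assume \textbf{A1}--\textbf{A2}. If $\mu_1<\phi_1c$ or $\alpha_1<\alpha_2$, then,
as $u\to\infty$,
\[
\pr(Q_1>u)\sim\frac{1}{r(\alpha_1-1)}\,u^{1-\alpha_1}L_1(u).
\]
\end{Theorem}

If $\mu_2>\phi_2c$, then $\mu_1<\phi_1c$ and $r=\phi_1c-\mu_1$, which gives
\cite[Theorem 3.1]{DLMS}. If $\mu_2<\phi_2c$, then $r=c-\mu$, which gives
\cite[Theorems 3.2 and 3.3]{DLMS}.

\subsection{First queue in overload, second class heavier}

Now a burst of the second class confines the first class to its guaranteed rate.
The first queue then grows at rate $m_1>0$, and it needs time $t=u/m_1$ to reach
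level $u$. During this time the total workload falls by $dt$. One therefore
expects $\{Q_1>u\}$ to be essentially the event $\{Q(-t)>u+dt\}$, so that
\[
\pr(Q_1>u)\sim\pr\left(Q>\frac{\phi_2c-\mu_2}{\mu_1-\phi_1c}\,u\right).
\]
The proof follows this description directly.

\begin{Theorem}\label{th.B}
Assume \textbf{A1}--\textbf{A2}. If $\mu_1>\phi_1c$ and $\alpha_2<\alpha_1$, then,
as $u\to\infty$,
\[
\pr(Q_1>u)\sim
\left(\frac{\mu_1-\phi_1c}{\phi_2c-\mu_2}\right)^{\alpha_2-1}
\frac{1}{(c-\mu)(\alpha_2-1)}\,u^{1-\alpha_2}L_2(u).
\]
\end{Theorem}

This is \cite[Theorem 3.4]{DLMS} without the assumptions that $Z_2$ is spectrally
positive and that $\alpha_2\notin\mathbb N$.

\begin{Rem}
Two boundary cases are covered neither here nor in \cite{DLMS}:
$\mu_1=\phi_1c$ with $\alpha_2\le\alpha_1$, and $\mu_1>\phi_1c$ with
$\alpha_1=\alpha_2$.
\end{Rem}

\section{Special cases}\label{s.examples}

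We return briefly to the two examples of \cite{DLMS}. This section is not used in
the proofs.

\subsection{Compound Poisson input}

Let $Z_i$ be compound Poisson with rate $\lambda_i$ and non-negative jumps
distributed as $B_i$, where $\pr(B_i>u)$ is regularly varying with index
$-\alpha_i<-1$. Then $\mu_i=\lambda_i\E B_i$ and
$\pr(Z_i(1)>u)\sim\lambda_i\pr(B_i>u)$; see \cite{FKZ}. If $\mu<c$, Theorems
\ref{th.A} and \ref{th.B} apply in their respective scenarios, with
$u^{1-\alpha_i}L_i(u)$ replaced by $\lambda_iu\,\pr(B_i>u)$. Integer values of
$\alpha_2$ are allowed.

\subsection{$\alpha$-stable L\'evy input}

Let $Z_i$ be a stable L\'evy motion with unit scale, index $\alpha_i\in(1,2)$,
skewness $\beta_i\in(-1,1]$ and mean $\mu_i$. By \cite{ST},
\[
\pr(Z_i(1)>u)\sim c_{\alpha_i}(1+\beta_i)u^{-\alpha_i},\qquad
c_\alpha:=\frac{1-\alpha}{2\Gamma(2-\alpha)\cos(\pi\alpha/2)} .
\]
Thus \textbf{A1} holds with constant $L_i$. Substitution in Theorem \ref{th.B}
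gives the following result, which \cite[Proposition 4.2]{DLMS} contains for
$\beta_2=1$.

\begin{Proposition}
For these stable inputs, let $\mu<c$, $\mu_1>\phi_1c$ and $\alpha_2<\alpha_1$.
Then, for every $\beta_2\in(-1,1]$, as $u\to\infty$,
\[
\pr(Q_1>u)\sim\frac{c_{\alpha_2}(1+\beta_2)}{(c-\mu)(\alpha_2-1)}
\left(\frac{\mu_1-\phi_1c}{\phi_2c-\mu_2}\right)^{\alpha_2-1}u^{1-\alpha_2}.
\]
\end{Proposition}

\section{Proofs}\label{s.proofs}

Besides the strong Markov property, we use two textbook facts.
\begin{itemize}
\item \emph{The law of large numbers} \cite[Section 36]{Sato}. If $Y$ is a L\'evy
process with finite mean $m=\E Y(1)$, then $Y(t)/t\to m$ a.s. Since the paths are
locally bounded, it follows that $\ol Y(t)/t\to m^+$ a.s., and that
$\sup_{t\ge0}Y(t)<\infty$ a.s.\ if $m<0$.
\item \emph{Karamata's theorem} \cite[Section 1.5]{BGT}. If $L$ is slowly varying
and $\alpha>1$, then
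$\int_u^\infty x^{-\alpha}L(x)\,\mathrm dx\sim u^{1-\alpha}L(u)/(\alpha-1)$.
\end{itemize}

The first lemma concerns a single queue and is classical. For random walks it is
Veraverbeke's theorem \cite{Ver}, of which \cite{DW,Zac} give short proofs. We
include a proof only to make the paper self-contained. The use of Lindley's
equation for the lower bound follows \cite[Theorem 5.1]{FKZ}. Under regular
variation the same equation also yields the upper bound.

\begin{Lemma}\label{l.single}
Let $Y$ be a L\'evy process with $\E Y(1)=-a\in(-\infty,0)$ and
$\pr(Y(1)>u)\sim u^{-\alpha}L(u)$, where $\alpha>1$ and $L$ is slowly varying.
Then, as $u\to\infty$,
\[
\pr\Bigl(\sup_{t\ge0}Y(t)>u\Bigr)\sim\frac{u^{1-\alpha}L(u)}{a(\alpha-1)} .
\]
\end{Lemma}

\begin{proof}
Let $S:=\sup_{n=0,1,\dots}Y(n)$, and let $\xi$ be a copy of $Y(1)$ independent of
$S$. Then $(S+\xi)^+$ has the law of $S$. For $u\ge0$ put
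\[
G(u):=\E(\xi-u)^+=\int_u^\infty\pr(\xi>x)\,\mathrm dx,\qquad
\rho(u):=\frac{\pr(S>u)}{G(u)} .
\]
The function $G$ is positive and non-increasing, and
$G(u)\sim u^{1-\alpha}L(u)/(\alpha-1)$. We first show that $\rho(u)\to1/a$.

For $v\ge0$, the variables $(S+\xi-v)^+$ and $(S-v)^+$ have the same law and
differ by at most $|\xi|$. Their difference therefore has mean zero (truncate both
at level $n$ and use dominated convergence). Conditioning on $S$ turns this into
\begin{equation}\label{balance}
a\,\pr(S>v)=\E\,k(S-v),\qquad
k(x):=\begin{cases}G(-x),&x\le0,\\ \E(x+\xi)^-,&x>0.\end{cases}
\end{equation}
The function $k$ is non-negative and bounded, and it tends to $0$ at $\pm\infty$.
Since $S\ge0$, \eqref{balance} gives $a\,\pr(S>u)\ge G(u)\pr(S\le u)$. Hence
$\liminf_{u\to\infty}\rho(u)\ge1/a$.

Next, fix $\delta\in(0,\frac12)$ and average \eqref{balance} over
$v\in[(1-\delta)u,u]$. If $S\le\delta u$, then $k(S-v)\le G((1-2\delta)u)$. If
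$S>\delta u$, we use that the average of $k$ over an interval of length $\delta u$
tends to $0$ as $u\to\infty$, uniformly in the position of the interval. Thus
\[
a\,\pr(S>u)\le G((1-2\delta)u)+o(1)\,\pr(S>\delta u).
\]
Dividing by the regularly varying function $G(u)$, we obtain
\begin{equation}\label{rec}
a\rho(u)\le(1-2\delta)^{1-\alpha}+o(1)+o(1)\,\rho(\delta u).
\end{equation}
As $\rho$ is bounded on bounded intervals, there is a constant $C$ such that
$\rho(u)\le C+\frac12\rho(\delta u)$ for all $u\ge0$. Taking suprema over
$[0,n]$ shows that $\rho\le2C$. So the last term of \eqref{rec} tends to $0$, and
letting $\delta\downarrow0$ gives $\limsup_{u\to\infty}\rho(u)\le1/a$.

Finally, let $\tau:=\inf\{t\ge0:Y(t)>u\}$. If $\tau<\infty$, then $Y(\tau)\ge u$
and $[\tau,\tau+1]$ contains an integer. By the strong Markov property, for large
$u$,
\[
\pr(S>u)\le\pr\Bigl(\sup_{t\ge0}Y(t)>u\Bigr)
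\le\frac{\pr(S>(1-\delta)u)}{\pr\bigl(\inf_{0\le t\le1}Y(t)>-\delta u\bigr)} .
\]
The denominator tends to $1$. Divide by $G(u)$, let $u\to\infty$, and then let
$\delta\downarrow0$.
\end{proof}

We apply the lemma to the first class alone and to the total input. (The
processes $X_i$ are left-continuous. Passing to their right-continuous versions
does not change the suprema below.) Put
\[
f_i(u):=\frac{u^{1-\alpha_i}L_i(u)}{\alpha_i-1},\qquad
M_a:=\sup_{t\ge0}\{X_1(t)-(m_1+a)t\},\quad a>0 .
\]
A constant shift does not affect the asymptotics of a regularly varying tail, so
\begin{equation}\label{tailM}
\pr(M_a>u)\sim f_1(u)/a .
\end{equation}
Now let $\{i,j\}=\{1,2\}$ with $\alpha_j<\alpha_i$. For each $\delta\in(0,1)$,
\begin{align*}
\pr(X(1)>u)&\ge\pr(X_j(1)>(1+\delta)u)\,\pr(X_i(1)>-\delta u),\\
\pr(X(1)>u)&\le\pr(X_j(1)>(1-\delta)u)+\pr(X_i(1)>\delta u).
\end{align*}
Hence $\pr(X(1)>u)\sim u^{-\alpha_j}L_j(u)$. Since $Q=\sup_{t\ge0}X(t)$,
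\begin{equation}\label{tailQ}
\pr(Q>u)\sim f_j(u)/d\qquad\text{if }\alpha_j<\alpha_i .
\end{equation}

The second lemma collects the sample-path bounds. If $Q(-t)$ is replaced by $0$,
then \eqref{low} becomes the bound used in \cite[Section 5.1]{DLMS}. Keeping this
term is what makes it useful for Theorem \ref{th.B}.

\begin{Lemma}\label{l.path}
Almost surely, for all $t\ge0$,
\begin{align}
Q&=\max\bigl\{\ol X(t),\ Q(-t)+X(t)\bigr\},\label{tot}\\
Q_1&\ge\min\bigl\{X_1(t),\ Q(-t)+X(t)-\ol X_2(t)\bigr\},\label{low}\\
Q_1&\le Q(-t)+\ol X_1(t).\label{up}
\end{align}
Moreover, $Q_1\le\sup_{t\ge0}X_1(t)$.
\end{Lemma}

\begin{proof}
Splitting $Q=\sup_{s\ge0}X(s)$ at $s=t$ and using \eqref{G1} gives \eqref{tot}.
By \eqref{G2},
\[
Q_2\le\max\{Q(-t)+X_2(t),\ \ol X_2(t)\}.
\]
Subtracting this from $Q\ge Q(-t)+X(t)$ gives \eqref{low}. The bound \eqref{up}
follows from \eqref{G2} and $0\le Q_1(-t)\le Q(-t)$. Finally, \eqref{tot} gives
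$Q(-t)\le Q-X(t)$, so $\inf_{t\ge0}Q(-t)=0$. The last claim now follows from
\eqref{up}.
\end{proof}

\subsection{Proof of Theorem \ref{th.A}}

Note that $r=\max\{-m_1,d\}=m_2^--m_1$. We must show that
$\pr(Q_1>u)/f_1(u)\to1/r$. Fix $0<\varepsilon<\min\{1,d\}$.

\medskip
\emph{Upper bound}: If $m_1\ge0$, then $r=d$, and $\alpha_1<\alpha_2$ by
hypothesis. The bound then follows from $Q_1\le Q$ and \eqref{tailQ}.

Let $m_1<0$. The variable $R:=\sup_{t\ge0}\{X_2(t)-(m_2+\varepsilon)t\}$ is finite
a.s.\ and independent of $X_1$. By Lemma \ref{l.path} and $m_1+m_2+d=0$,
\[
Q_1\le M_{-m_1}\qquad\text{and}\qquad Q_1\le Q\le M_{d-\varepsilon}+R .
\]
By \eqref{tailM}, the first inequality gives
$\limsup_{u\to\infty}\pr(Q_1>u)/f_1(u)\le1/(-m_1)$. The two together give
\[
\pr(Q_1>u)\le\pr(M_{d-\varepsilon}>(1-\varepsilon)u)
+\pr(M_{-m_1}>u)\,\pr(R>\varepsilon u).
\]
The last term is $o(f_1(u))$. Using \eqref{tailM} and letting
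$\varepsilon\downarrow0$, we see that the upper limit is also at most $1/d$. It is
therefore at most $1/r$.

\medskip
\emph{Lower bound}: Put $D(t):=\ol X_2(t)-X_2(t)\ge0$. By the law of large
numbers, $D(t)/t\to m_2^+-m_2=m_2^-$ a.s. Hence
\[
R':=\sup_{t\ge0}\{D(t)-(m_2^-+\varepsilon)t\}
\]
is finite a.s., and it is independent of $X_1$. By \eqref{low} and
$m_2^-=m_1+r$,
\[
Q_1\ge\sup_{t\ge0}\{X_1(t)-D(t)\}\ge M_{r+\varepsilon}-R' .
\]
Consequently, by \eqref{tailM},
\[
\pr(Q_1>u)\ge\pr(M_{r+\varepsilon}>(1+\varepsilon)u)\,\pr(R'\le\varepsilon u)
\sim\frac{(1+\varepsilon)^{1-\alpha_1}}{r+\varepsilon}\,f_1(u).
\]
Letting $\varepsilon\downarrow0$ gives the matching bound. \qed

\subsection{Proof of Theorem \ref{th.B}}

Here $m_1>0$. Put $b:=m_1+d=\phi_2c-\mu_2$, so that $m_2=-b<0$. We must show that
\begin{equation}\label{goal}
\lim_{u\to\infty}\frac{\pr(Q_1>u)}{f_2(u)}
=\frac1d\Bigl(\frac{m_1}{b}\Bigr)^{\alpha_2-1}.
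\end{equation}
By \eqref{tailQ} we have $\pr(Q>u)\sim f_2(u)/d$. By the law of large numbers, as
$t\to\infty$,
\[
\frac1t\bigl(X_1(t),\ \ol X_2(t),\ X(t),\ \ol X(t)\bigr)
\longrightarrow(m_1,\ 0,\ -d,\ 0)\qquad\text{a.s.}
\]
Fix $\varepsilon\in(0,m_1/2)$, and let $\mathscr A_t$ be the event that each of
the four coordinates is within $\varepsilon$ of its limit. Then
$\pr(\mathscr A_t)\to1$. By \eqref{G1}, the variable $Q(-t)$ is independent of
$\mathscr A_t$ and has the law of $Q$.

\medskip
\emph{Upper bound}: Suppose that $Q_1>(m_1+3\varepsilon)t$ and
$M_\varepsilon\le\varepsilon t$. Then
\[
\ol X_1(t)\le M_\varepsilon+(m_1+\varepsilon)t\le(m_1+2\varepsilon)t,
\]
so \eqref{up} forces $Q(-t)>\varepsilon t$. If $\mathscr A_t$ also occurs, then
$Q\ge Q_1>\varepsilon t\ge\ol X(t)$, and \eqref{tot} gives
\[
Q(-t)=Q-X(t)>(m_1+3\varepsilon)t+(d-\varepsilon)t>bt .
\]
It follows that
\[
\pr(Q_1>(m_1+3\varepsilon)t)\le\pr(Q>bt)
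+\pr(Q>\varepsilon t)\,\pr(\mathscr A_t^{c})+\pr(M_\varepsilon>\varepsilon t).
\]
The second term is $o(f_2(t))$, because $\pr(Q>\varepsilon t)=O(f_2(t))$ and
$\pr(\mathscr A_t^c)\to0$. The third is $O(f_1(t))=o(f_2(t))$, by \eqref{tailM}
and $\alpha_2<\alpha_1$. Taking $t=u/(m_1+3\varepsilon)$, we obtain
\[
\limsup_{u\to\infty}\frac{\pr(Q_1>u)}{f_2(u)}
\le\frac1d\Bigl(\frac{m_1+3\varepsilon}{b}\Bigr)^{\alpha_2-1}.
\]

\medskip
\emph{Lower bound}: On $\mathscr A_t\cap\{Q(-t)>bt\}$ we have
$X_1(t)\ge(m_1-\varepsilon)t$ and
\[
Q(-t)+X(t)-\ol X_2(t)>bt-(d+\varepsilon)t-\varepsilon t=(m_1-2\varepsilon)t .
\]
By \eqref{low}, therefore,
\[
\pr(Q_1>(m_1-2\varepsilon)t)\ge\pr(Q>bt)\,\pr(\mathscr A_t).
\]
Taking $t=u/(m_1-2\varepsilon)$, we obtain
\[
\liminf_{u\to\infty}\frac{\pr(Q_1>u)}{f_2(u)}
\ge\frac1d\Bigl(\frac{m_1-2\varepsilon}{b}\Bigr)^{\alpha_2-1}.
\]
Letting $\varepsilon\downarrow0$ in the two bounds proves \eqref{goal}. \qed

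\end{document}
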